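\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Agg}{Agg}

\title{\textsc{FedSpan}: The Round Complexity of Convex Federated Learning\\
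under Correlated Client Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cross-device federated learning, clients hold unequal amounts of data and
take part in random, possibly correlated, cohorts. The convergence theorem of
\textsc{FedShuffle} \citep{horvath2022} covers every such sampling, but
condenses it into one variance constant. We replace the convex and strongly
convex parts of that theorem by bounds that are optimal for each sampling
separately, up to logarithmic factors and a constant factor in the accuracy.
The bounds depend on the \emph{spanning time}: the number of rounds until
vectors held by the sampled clients approximately span their population mean.
They remain optimal when training ends before most clients have appeared.
Our method, \textsc{FedSpan}, has stateless clients that compute at most three
local gradients per round. Our lower bound applies to all randomized methods
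with any finite amount of local work and unlimited communication, provided no
client carries more than two thirds of the weight. For a simple correlated
sampling, \textsc{FedSpan} needs about the square root of the number of rounds
in the best earlier guarantees, including the accelerated and variance-reduced
ones. Examples show that neither inclusion probabilities nor hitting times give
the correct complexity.
\end{abstract}

\section{Introduction}

In \emph{federated learning} (FL), a server trains one model on data that stay
with $n$ clients \citep{mcmahan2017}. The training problem is
\begin{equation}\label{eq:objective}
\min_{x\in\R^d}\; f(x)=\sum_{i=1}^n w_if_i(x),
\qquad f_i(x)=\frac1{|\cD_i|}\sum_{j=1}^{|\cD_i|}f_{ij}(x),
\end{equation}
where $\cD_i$ is the dataset of client $i$. The weights are positive and sum to
one. Usually $w_i\propto|\cD_i|$, so they can be very uneven.

Each round reaches only a random cohort of clients. Some clients appear more
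often than others, and clients that share a region or a network may appear
together. \citet[Theorem~5.1]{horvath2022} allow an arbitrary law $\cS$ for the
cohort. Their rates depend on $\cS$ through a constant $M$, which bounds the
variance of inverse-probability weighting in one round. Acceleration and
variance reduction improve these rates \citep{woodworth2021,qian2021}, but the
resulting bounds still see the sampling only through such a constant and the
smallest inclusion probability $p_{\min}$.

We ask how many rounds a \emph{given} sampling with \emph{given} weights
requires. The answer involves a function $\tau(v)$, the spanning time at squared
error $v$ (Definition~\ref{def:tau}). Table~\ref{tab} compares it with the
earlier bounds.

\begin{table}[h]
\centering\small
\caption{Rounds to reach error $\eps$, up to logarithms and a constant factor in
$\eps$. Here $(\kappa,\nu)=(L/\mu,\ \mu\eps/G^2)$ for strongly convex problems
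and $(\kappa,\nu)=(LD/\eps,\ \eps^2/(DG^2))$ for general convex problems.
Section~\ref{sec:notation} gives the notation and Theorem~\ref{thm:opt} the
range of $\eps$.}\label{tab}
\begin{tabular}{ll}
\toprule
\textsc{FedShuffle} \citep{horvath2022}$^a$ & $(1+M)\kappa+M/\nu$\\
Accelerated minibatch SGD \citep{woodworth2021}$^b$ & $\sqrt\kappa+M\kappa+M/\nu$\\
L-Katyusha \citep{qian2021}$^c$ & $\sqrt\kappa+\sqrt{M\kappa/p_{\min}}+1/p_{\min}$\\
\midrule
\textsc{FedSpan}, and lower bound for all methods &
$\sup_{1/\kappa\le v\le1}\tau(v)\sqrt{\kappa v}+\tau(\nu)$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize
$^a$Most favorable case: no drift term, and their constants $B=1$, $P=0$.
$^b$Stated there for minibatches of size $b$, where $M=1/b$.
$^c$With each full gradient collected over $\tilde O(1/p_{\min})$ rounds, and
with regularization in the general convex case.}
\end{table}

\paragraph{Contributions.}
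\begin{itemize}
\item \textbf{New algorithm.} \textsc{FedSpan} (Section~\ref{sec:alg}) turns any
family of linear aggregation rules, biased or not, into an accelerated method
with stateless clients. Its guarantee (Theorem~\ref{thm:upper}) needs weaker
assumptions than that of \textsc{FedShuffle} and implies all three earlier
bounds in Table~\ref{tab}.
\item \textbf{A matching lower bound for each sampling.}
Theorem~\ref{thm:opt} covers correlated cohorts, horizons shorter than
$1/p_{\min}$, and methods with any finite amount of local work. The proof places
a chain function on tensor powers of a family of vectors that is slow to span.
It then flattens this function around a whole arrangement of subspaces, which
removes any linear-span restriction on the method.
\item \textbf{Separations.} Two samplings with the same inclusion probabilities
and $M=O(1)$ can have complexities that differ by a square
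(Proposition~\ref{prop:grid}). The spanning time can also be the square of the
hitting time on which the usual chain lower bounds rest
(Proposition~\ref{prop:hit}).
\end{itemize}
We do not address the non-convex part of the theorem of \citet{horvath2022}.

\section{Related Work}

\textbf{Local methods and client sampling.}
\citet{horvath2022} and \citet{malinovsky2022} analyze local random reshuffling
with partial participation. \citet{wang2026} weaken the noise and heterogeneity
assumptions for non-convex \textsc{FedAvg} with uniform sampling. Local steps
are known to help under Hessian similarity \citep{patel2026,tovmasyan2026},
which we do not assume. \citet{novoselov2026} study how the oracle model affects
federated complexity under interpolation. The closest upper bounds we know are
those of \citet{woodworth2021} and \citet{qian2021}.

\textbf{Acceleration and multilevel estimators.}
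Our method combines known devices: negative momentum \citep{allenzhu2017},
snapshots refreshed at random times \citep{kovalev2020}, nested snapshots
\citep{zhou2018}, randomized telescoping \citep{rhee2015}, and decreasing
regularization \citep{allenzhuhazan2016}. Randomized telescoping was applied to
biased gradients by \citet{hu2021} and \citet{asi2021}. We give each level of
the telescope its own snapshot and its own negative momentum term, which cancels
the variance of that level.

\textbf{Estimation under a sampling design.}
Inverse-probability weighting is due to \citet{horvitz1952}. The best linear
weights for worst-case data under a known sampling law were studied by
\citet{chen2020} and \citet{browncohen2021}. Lemma~\ref{lem:rules} uses the same
kind of semidefinite game.

\textbf{Lower bounds.}
We start from the chain function of \citet{nesterov2004}. Alternating its links
between two groups of machines is due to \citet{arjevani2015}. Flattening it and
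rotating it at random, to handle randomized methods, is due to
\citet{woodworth2016}. In these constructions a link is passed as soon as one of
its holders is queried. In ours, passing a link requires information from many
holders. Our flattening uses a theorem of \citet{gunturk2019} on products of
projections.

\section{Notation and Assumptions}\label{sec:notation}

All methods start at $x^0=0$. We write $w(A)=\sum_{i\in A}w_i$, and $\Pi_W$ for
the orthogonal projection onto $W$.

\begin{assumption}[Convexity and smoothness]\label{as:smooth}
Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex for some
$\mu\in[0,L]$. We call $\mu=0$ the general convex case.
\end{assumption}

\begin{assumption}[Heterogeneity at the optimum]\label{as:het}
Some minimizer $x^\star$ of $f$ satisfies $\|x^\star\|^2\le D$ and
$\sum_iw_i\|\nabla f_i(x^\star)\|^2\le G^2$. We write $f^\star=f(x^\star)$.
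\end{assumption}

\citet{horvath2022} assume more. They require every $f_{ij}$ to be $\mu$-convex
and $L$-smooth, a bound on the variance within each client, and
\begin{equation}\label{eq:GB}
\sum_iw_i\|\nabla f_i(x)\|^2\le G^2+2LB^2(f(x)-f^\star)\quad\text{for all }x.
\end{equation}
Our lower bound holds under these stronger assumptions as well.

The cohorts $S^1,S^2,\dots\subseteq[n]$ are independent draws from a law $\cS$
with $p_i=\Pr(i\in S^1)>0$ for all $i$. Put $U_t=S^1\cup\dots\cup S^t$ and
$\mathbf P_{ij}=\Pr(i,j\in S^1)$. The constant of \citet{horvath2022} is
$M=\max_is_iw_i/p_i$, for any vector $s$ with
$\mathbf P-pp^\top\preceq\mathrm{Diag}(p_is_i)$.

In a round of a \emph{method}, each client in the cohort may see everything
computed in earlier rounds. It makes at most $H$ adaptive queries for values and
gradients of its own losses, and reports the results. Messages and memory are
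unlimited. The method may be randomized, and may know the parameters and all
future cohorts. The instance is fixed before the cohorts are drawn.

The \emph{round complexity} $R^\star(\eps)$ is the least $R\ge1$ with the
following property. For some finite $H$, and in every dimension $d$, some
$R$-round method returns $\hat x$ with $\E f(\hat x)-f^\star\le\eps$ on all
instances satisfying Assumptions~\ref{as:smooth} and~\ref{as:het}.

The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides
logarithms of $LD/\eps$, of $2+G^2/(L\eps)$ and, if $\mu>0$, of $2L/\mu$. In our
bounds nothing hidden depends on $n$, $w$, $\cS$ or $H$. A positive number
divided by zero is read as $+\infty$.

\section{The \textsc{FedSpan} Algorithm}\label{sec:alg}

\textsc{FedSpan} differs from \textsc{FedShuffle} in two main ways. It chooses
aggregation weights jointly over a window of rounds. It also mixes frequent
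short windows with rare long ones.

\subsection{Aggregating over Several Rounds}\label{sec:rules}

For vectors $\theta=(\theta_1,\dots,\theta_n)$ in any Euclidean space, write
\[
\bar\theta=\sum_iw_i\theta_i,\qquad
\|\theta\|_w^2=\sum_iw_i\|\theta_i\|^2,\qquad
d_\theta(U)=\dist\bigl(\bar\theta,\ \spn\{\theta_i:i\in U\}\bigr).
\]

\begin{definition}[Spanning time]\label{def:tau}
For $v>0$, let $T_\theta(v)=\min\{t\ge1:d_\theta(U_t)^2\le v\}$, and
\[
\tau(v)=\sup_{\|\theta\|_w\le1}\E\,T_\theta(v),\qquad
\Lambda(\kappa)=\sup_{1/\kappa\le v\le1}\tau(v)\sqrt{\kappa v}.
\]
We set $\Lambda(\kappa)=0$ for $\kappa<1$.
\end{definition}

The function $\tau$ is non-increasing, equals $1$ for $v\ge1$, and is at most the
expected time to see every client. The function $\Lambda$ is non-decreasing.

The coefficients that attain $d_\theta$ depend on $\theta$, whereas a server
needs coefficients that work for all $\theta$. A \emph{$(t,v)$-rule} is a choice
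of real weights $\omega_i=\omega_i(S^1,\dots,S^t)$, zero for $i\notin U_t$, such
that
\begin{equation}\label{eq:rule}
\E\Bigl\|\sum_i\omega_i\theta_i-\bar\theta\Bigr\|^2\le v\|\theta\|_w^2
\qquad\text{for all }\theta.
\end{equation}
The weights may be negative and the estimate may be biased.

\begin{lemma}[rules and spanning times]\label{lem:rules}
For each $v\in(0,1]$ there is a $(t,v)$-rule with
$t=\lceil2\tau(v/2)\rceil\lceil\log_2(4/v)\rceil$. Conversely, if a
$(t,v)$-rule exists, then $\tau(2v)\le2t$.
\end{lemma}

Two explicit rules are always available. Averaging the aggregate
$\sum_{i\in S^r}w_i\theta_i/p_i$ over $t$ rounds gives a $(t,M/t)$-rule, since
its variance in one round is at most $\sum_iw_i^2s_i\|\theta_i\|^2/p_i$. Taking
$\omega_i=w_i$ on $U_t$ gives a $(t,\exp(-tp_{\min}))$-rule, since by
Cauchy--Schwarz its squared error is at most $(1-w(U_t))\|\theta\|_w^2$.

Now fix a $(t(v),v)$-rule for each $v\in(0,1]$, where $t(v)\ge1$ is
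non-increasing. We write $\Agg_v(\theta_i)$ for the result of applying it to the
next $t(v)$ cohorts, with client $i$ reporting $\theta_i$.

\subsection{Removing the Bias of Short Windows}

Algorithm~\ref{alg} is one stage of the method. It keeps snapshots
$y^1,\dots,y^J$, ordered from newest to oldest, with estimates $m^j$ of the
gradients there. The estimate $g^j$ corrects $m^{j+1}$ by a gradient difference
aggregated to accuracy $v_j$. The estimate $g^J$ is accurate but expensive.
Averaged over the random level, $\hat g_k$ equals $g^J$, although most iterations
use a short window.

\begin{algorithm}[h]
\caption{One stage of \textsc{FedSpan}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} losses $F_i$, constants $L,\mu,\Delta>0$ and $\zeta\ge0$,
point $x_{\rm in}$
\STATE $\kappa=L/\mu$, \ $J=1+\lfloor\log_4\kappa\rfloor$, \
$v_j=4^{-j}$ for $0\le j<J$, \ $v_J=2^{-20}\min\{1/\kappa,\ \mu\Delta/\zeta^2\}$
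\STATE for $1\le j\le J$: \ $t_j=t(v_j)$ and
$\pi_j\propto(v_{j-1}/t_j)^{1/3}$, normalized so that $\sum_j\pi_j=1$
\STATE $\Theta=\sum_{j=1}^Jv_{j-1}/\pi_j^2$, \
$N=\lceil2^{11}\sqrt{\kappa\Theta}\rceil$, \ $\eta=128/(\mu N)$
\STATE $\alpha_0=2\eta L$, and $\alpha_j=36\eta Lv_{j-1}/\pi_j$ for $1\le j\le J$
\STATE draw $\ell_0,\dots,\ell_{N-1}$ i.i.d.\ from $\pi$; redraw them all until
$t_J+\sum_kt_{\ell_k}\le2(t_J+N\sum_j\pi_jt_j)$
\STATE $z=y^0=\dots=y^J=x_{\rm in}$, \
$m^1=\dots=m^J=\Agg_{v_J}(\nabla F_i(x_{\rm in}))$
\FOR{$k=0,\dots,N-1$, with $\ell=\ell_k$}
\STATE $x_k=\bigl(z+\sum_{j=0}^J\alpha_jy^j\bigr)/\bigl(1+\sum_{j=0}^J\alpha_j\bigr)$
\STATE during the next $t_\ell$ rounds compute both $g^{\ell-1}$ and $g^\ell$, where
\[
g^0=m^1,\quad
g^j=m^{j+1}+\Agg_{v_j}\bigl(\nabla F_i(x_k)-\nabla F_i(y^{j+1})\bigr)\ \ (0<j<J),\quad
g^J=\Agg_{v_J}(\nabla F_i(x_k))
\]
\STATE $\hat g_k=g^0+(g^\ell-g^{\ell-1})/\pi_\ell$
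\STATE $z\leftarrow z-\eta\hat g_k$; \ $y^0\leftarrow x_k-\hat g_k/L$; \
$(y^j,m^j)\leftarrow(x_k,g^\ell)$ for $1\le j\le\ell$
\ENDFOR
\STATE \textbf{return} $x_{\rm out}=\frac1N\sum_{k<N}x_k$
\end{algorithmic}
\end{algorithm}

Let $\Delta_s=2^{-s}LD$. \textsc{FedSpan} runs one stage for each $s\ge0$ with
$\Delta_s>\eps$. Stage $s$ has $\Delta=\Delta_s$, starts at $x^s$ and returns
$x^{s+1}$. In the strongly convex case it uses $F_i=f_i$ and the constants
$(L,\mu,\zeta^2=G^2)$. In the general convex case it uses
\[
F_i=f_i+\tfrac{\mu_s}2\|\cdot\|^2,\qquad\mu_s=\frac{\Delta_s}{2D},
\qquad\text{and the constants }(2L,\ \mu_s,\ \zeta^2=2G^2+L\Delta_s).
\]
In each round a client evaluates at most three gradients, uploads at most two
vectors, and keeps nothing.

\subsection{Extensions}

The upper bound uses independence across rounds only to obtain \eqref{eq:rule}
conditionally on the past. It therefore holds for any participation process that
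is independent of the levels $\ell_k$ and admits such conditional rules.
Client-specific smoothness constants $L_i$ are covered by rescaling: with
$\bar L=\sum_iw_iL_i$, use the weights $w_iL_i/\bar L$ and the losses
$\bar Lf_i/L_i$, and measure $G$ for these.

\section{Convergence guarantees}

The cost of the short windows in a stage is measured by
\[
\cC(\kappa)=\Bigl(\sum_{j\ge0:\ 4^j\le\kappa}
\bigl(2^{-j}\sqrt\kappa\;t(4^{-j})\bigr)^{2/3}\Bigr)^{3/2}.
\]

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:smooth} and~\ref{as:het} hold, let $0<\eps\le LD/2$, and
put $c=2^{-23}$. For any weights, sampling and family of rules, \textsc{FedSpan}
returns $\hat x$ with $\E f(\hat x)-f^\star\le\eps$. It always stops within $R$
rounds, where:
\begin{itemize}
\item \textbf{Strongly convex:}
\[
R=O\Bigl(\sum_{s:\,\Delta_s>\eps}\Bigl[\cC\Bigl(\frac L\mu\Bigr)
+t\Bigl(c\min\Bigl\{\frac\mu L,\frac{\mu\Delta_s}{G^2}\Bigr\}\Bigr)\Bigr]\Bigr).
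\]
\item \textbf{General convex:}
\[
R=O\Bigl(\sum_{s:\,\Delta_s>\eps}\Bigl[\cC\Bigl(\frac{4LD}{\Delta_s}\Bigr)
+t\Bigl(c\min\Bigl\{\frac{\Delta_s}{LD},\frac{\Delta_s^2}{DG^2}\Bigr\}\Bigr)\Bigr]\Bigr).
\]
\end{itemize}
\end{theorem}

The first rule of Section~\ref{sec:rules} has $t(v)\le1+M/v$. The sums are then
geometric, $\cC(\kappa)=O(\sqrt\kappa+M\kappa)$, and the two bounds become
\[
O\Bigl(\Bigl(\sqrt{\frac L\mu}+\frac{ML}\mu\Bigr)\log\frac{LD}\eps
+\frac{MG^2}{\mu\eps}\Bigr)
\qquad\text{and}\qquad
O\Bigl(\sqrt{\frac{LD}\eps}+\frac{MLD}\eps+\frac{MDG^2}{\eps^2}\Bigr).
\]
These improve on \textsc{FedShuffle} and have the form obtained by
\citet{woodworth2021}. Next use, at each $v$, the shorter of the two explicit
rules. Since $\sqrt v\min\{M/v,1/p_{\min}\}\le\sqrt{M/p_{\min}}$, this gives the
third row of Table~\ref{tab}. Thus the earlier bounds all correspond to
particular rules. Better rules give the gains in Section~\ref{sec:examples}.

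\subsection{Optimality among All Local Methods}

Define
\[
\Psi(\eps)=\Lambda\Bigl(\frac L\mu\Bigr)+\tau\Bigl(\frac{\mu\eps}{G^2}\Bigr)
\quad\text{if }\mu>0,\qquad
\Psi(\eps)=\Lambda\Bigl(\frac{LD}\eps\Bigr)+\tau\Bigl(\frac{\eps^2}{DG^2}\Bigr)
\quad\text{if }\mu=0.
\]

\begin{theorem}\label{thm:opt}
There is an absolute constant $C$ with the following property. For every
sampling $\cS$ and all weights with $\max_iw_i\le2/3$,
\[
\tilde\Omega\bigl(\Psi(C\eps)\bigr)\ \le\ R^\star(\eps)\ \le\
\tilde O\bigl(\Psi(\eps/C)\bigr)
\]
in each of the following cases:
\begin{itemize}
\item \textbf{Strongly convex:} $0<\eps\le\min\{\mu D,\ G^2/L\}/C$.
\item \textbf{General convex:} $0<\eps\le LD/C$, for any $G\ge0$.
\end{itemize}
\textsc{FedSpan} with the rules of Lemma~\ref{lem:rules} attains the upper bound.
The lower bound holds already for instances in which every $f_{ij}$ equals $f_i$,
every $f_i$ is $\mu$-convex, and \eqref{eq:GB} holds with $B=1$.
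\end{theorem}

The term $\tau$ in $\Psi$ is statistical: enough clients must be seen to locate
the solution. The term $\Lambda$ is sequential: for each $v$, about
$\sqrt{\kappa v}$ aggregates of accuracy $v$ must be computed one after another.
In the worst case, further local epochs, client state and longer messages
therefore save only logarithmic factors in rounds and a constant factor in
accuracy.

Restrictions like those in the theorem are needed. If one client has all the
weight, it can solve the problem alone. The same is true of every client when
$G=0$ and all $f_i$ are strongly convex.

\section{Worked Examples}\label{sec:examples}

\subsection{Sampling from a Grid}

Arrange $n=K^2$ equally weighted clients in a grid, with $K\ge2$. The rows might
be regions and the columns device types. Let $\cS_+$ select a uniform row and an
independent uniform column. Let $\cS_=$ select two independent uniform rows.

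\begin{proposition}\label{prop:grid}
Both samplings have $p_i=(2K-1)/K^2$ and admit $M\le2$. Under $\cS_+$, every
admissible $M$ is at least $1/9$, but there is a $(t,t^{-2})$-rule for each
$t\ge1$. Under $\cS_=$, $\tau(v)\ge\frac14\min\{K,1/v\}$.
\end{proposition}

Consider general convex problems and let $K$ be large. Under $\cS_+$, none of the
earlier bounds in Table~\ref{tab} is below order $LD/\eps+DG^2/\eps^2$.
Theorem~\ref{thm:upper} with $t(v)=\lceil v^{-1/2}\rceil$ gives, for every $K$,
\[
R=O\Bigl(\sqrt{\frac{LD}\eps}\,\log^{3/2}\frac{LD}\eps+\frac{G\sqrt D}\eps\Bigr).
\]
The error thus falls from $O(LD/R+G\sqrt{D/R})$ to
$\tilde O(LD/R^2+G\sqrt D/R)$, even when only a vanishing fraction of the clients
is ever seen. Under $\cS_=$, Theorem~\ref{thm:opt} shows that every method needs
$\tilde\Omega(LD/\eps+DG^2/\eps^2)$ rounds.

\subsection{Spanning versus Hitting}

For $v\in(0,1)$, let
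$\varrho(v)=\max\{1/\Pr(S^1\cap A\ne\emptyset):w(A)>v\}$. This is the longest
expected wait for a set of clients of weight above $v$. It is the delay obtained
by giving each link of a chain to such a set.

\begin{proposition}\label{prop:hit}
\emph{(a)} For every sampling, $\tau(v)\ge\varrho(v)$.
\emph{(b)} If clients participate independently, then
$\tau(2v)\le2\lceil2\varrho(v)\ln(3+1/v)\rceil$.
\emph{(c)} For each $v\le1/64$ there is a sampling with equal weights and equal
$p_i$ such that $\varrho(v)\le2/\sqrt v$ and $\tau(v)\ge1/(128v)$.
\end{proposition}

So hitting times suffice for independent clients, but not for correlated cohorts.
This is why Theorem~\ref{thm:opt} needs a different construction.

\section{Conclusion}

The spanning time determines the round complexity of smooth convex FL for each
client sampling, in the sense of Theorem~\ref{thm:opt}, and stateless clients
suffice to attain it. The optimal rules depend on the full law of the cohort, and
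for a general law we prove only that they exist. The lower bound needs a
dimension that grows with the local budget. Open directions include removing the
logarithms and proving matching lower bounds for correlated cohorts that also
depend on earlier rounds.

\appendix
\part*{Appendix}

\section{Technicalities}

\subsection{Convex Smooth Functions}

Let $F=\sum_iw_iF_i$ with each $F_i$ convex and $L$-smooth, and put
$\cB(y,x)=F(y)-F(x)-\ip{\nabla F(x)}{y-x}$. Averaging the inequality of
\citet[Theorem~2.1.5]{nesterov2004} over $i$ gives
\begin{equation}\label{eq:coco}
\sum_iw_i\|\nabla F_i(x)-\nabla F_i(y)\|^2\le2L\,\cB(y,x).
\end{equation}
If $\sum_iw_i\|\nabla F_i(x^\star)\|^2\le\zeta^2$ at a minimizer $x^\star$ of
$F$, it follows that
\begin{equation}\label{eq:second}
\sum_iw_i\|\nabla F_i(x)\|^2\le2\zeta^2+4L\bigl(F(x)-F(x^\star)\bigr).
\end{equation}

\subsection{Spanning Times}

Splitting the supremum in Definition~\ref{def:tau} at $v=a/\kappa$ shows that
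\begin{equation}\label{eq:Lambda}
\tau(1/\kappa)\le\Lambda(\kappa)\le
\sqrt a\,\bigl(\Lambda(\kappa/a)+\tau(1/\kappa)\bigr)
\qquad\text{for }a,\kappa\ge1.
\end{equation}

\begin{lemma}[tails]\label{lem:tail}
Let $T=T_\theta(v)$. Then $\Pr(T>s+t)\le\Pr(T>s)\Pr(T>t)$ for integers
$s,t\ge0$. A sum of $m$ independent copies of $T$ exceeds $m\,\E T/2$ with
probability at least $1/8$.
\end{lemma}
\begin{proof}
The first claim is trivial if $s=0$ or $t=0$. Otherwise, $T>s+t$ implies that
$d_\theta^2>v$ both for the union of the first $s$ cohorts and for the union of
the next $t$. These two events are independent, which proves the claim. Summing
it over $s,t\ge0$ gives $\E\,T(T+1)/2\le(\E T)^2$. Hence the sum $X$ satisfies
$\E X^2\le m^2\E T^2\le2(\E X)^2$, and the Paley--Zygmund inequality gives
$\Pr(X>\E X/2)\ge1/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
Let $\|\theta\|_w\le1$. Markov's inequality and Lemma~\ref{lem:tail} give
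$\Pr(T_\theta(v/2)>t)\le v/4$. Since $d_\theta\le\|\bar\theta\|\le1$, we get
$\E\,d_\theta(U_t)^2\le3v/4$.

The left side of \eqref{eq:rule} equals
$\mathcal L(\omega,\Sigma)=\E(\omega-w)^\top\Sigma(\omega-w)$, where $\Sigma$ is
the Gram matrix of $\theta$. This is convex and continuous in $\omega$, which
ranges over a finite-dimensional linear space. It is linear in $\Sigma$, which
ranges over the compact convex set
$\{\Sigma\succeq0:\sum_iw_i\Sigma_{ii}\le1\}$. By Sion's minimax theorem,
\[
\inf_\omega\max_\Sigma\mathcal L=\max_\Sigma\inf_\omega\mathcal L
=\sup_{\|\theta\|_w\le1}\E\,d_\theta(U_t)^2\le3v/4.
\]
So some $\omega$ satisfies \eqref{eq:rule}.

Conversely, a $(t,v)$-rule gives $\E\,d_\theta(U_t)^2\le v$, so
$\Pr(T_\theta(2v)>t)\le1/2$. Lemma~\ref{lem:tail} then gives
$\E\,T_\theta(2v)\le t\sum_{k\ge0}2^{-k}=2t$.
\end{proof}

\begin{lemma}[hiding the mean]\label{lem:center}
Let $\theta$ vanish outside a nonempty set $A$, with $\|\theta\|_w\le1$. Let
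$u>0$, let $e$ be a new unit vector orthogonal to all $\theta_i$, and put
$\vartheta_i=\theta_i+(\sqrt u\,e-\bar\theta)/w(A)$ for $i\in A$. Then
\[
\sum_{i\in A}w_i\vartheta_i=\sqrt u\,e,\qquad
\sum_{i\in A}w_i\|\vartheta_i\|^2\le1+\frac u{w(A)}.
\]
If $d_\theta(U)^2>u$ and $W=\spn\{\vartheta_i:i\in A\cap U\}$, then
$\|\Pi_We\|^2\le1/2$.
\end{lemma}
\begin{proof}
The vector $\bar\theta/w(A)$ is the weighted mean of $\theta$ on $A$, and
subtracting it cannot increase the second moment. This gives the two displayed
claims. Each element of $W$ has the form $x=(y-b\bar\theta)+b\sqrt u\,e$, with
$b\in\R$ and $y\in\spn\{\theta_i:i\in U\}$. Hence
$\|x\|^2\ge b^2d_\theta(U)^2+b^2u\ge2\ip xe^2$.
\end{proof}

\subsection{Flattening around Subspaces}

The next lemma is a finite-dimensional case of a theorem of \citet{gunturk2019}.
We include a proof.

\begin{lemma}[bounded length]\label{lem:length}
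For each finite family $\cW$ of subspaces of a Euclidean space there is
$C_\cW\ge1$ such that $\sum_k\|g_k-g_{k-1}\|\le C_\cW\|g_0\|$ for every finite
trajectory $g_k=\Pi_{W_k}g_{k-1}$ with $W_k\in\cW$.
\end{lemma}
\begin{proof}
We use induction on $|\cW|$; the empty family is trivial. The component of $g_0$
in $\bigcap\cW$ never moves, so assume that the trajectory is orthogonal to
$\bigcap\cW$. Cut it into blocks, ending a block as soon as it has used every
member of $\cW$. The last block may be incomplete. Apart from its last step, a
block uses a proper subfamily. By induction, a block that starts at $g$ has
length at most $C'\|g\|$. It remains to show that complete blocks shrink the norm
by a fixed factor.

Let a complete block go from $g$ to $g'$, and let $\sigma$ be its longest step.
By Pythagoras, $\sigma^2\le\|g\|^2-\|g'\|^2$. In finite dimension, seminorms with
the same kernel are equivalent. So there is $\chi\ge1$ with
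$\dist(x,\bigcap\mathcal A)\le\chi\max_{W\in\mathcal A}\dist(x,W)$ for all $x$
and all nonempty $\mathcal A\subseteq\cW$.

Let $b$ be the distance from the current point to the intersection of the
subspaces used so far in the block. Initially $b=0$. A step onto a subspace
already used does not increase $b$. A step onto a new subspace raises it to at
most $\chi(b+\sigma)$, and this happens $|\cW|$ times. At the end $b=\|g'\|$, so
$\|g'\|\le C''\sigma$ with $C''$ depending only on $\cW$. Hence
$\|g'\|^2\le\frac{C''^2}{1+C''^2}\|g\|^2$.
\end{proof}

\begin{lemma}[flattening]\label{lem:flat}
Let $\cW$ be a finite family of subspaces and let $\delta>0$. There are
$\gamma\in(0,1/4]$ and a compact convex set $K$, containing $0$ and contained in
the ball of radius $\delta$, with the following property. If $h$ is convex and
$2$-smooth, then so is $\tilde h(z)=\min_{c\in K}h(z+c)$. Moreover, if $W\in\cW$
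and $\nabla h(W)\subseteq W$, then
\[
\tilde h(z)=\tilde h(\Pi_Wz)\qquad\text{whenever }\dist(z,W)\le\gamma.
\]
\end{lemma}
\begin{proof}
Let $\phi(g)$ be the supremum of the lengths of trajectories starting at $g$.
Then $0\le\phi(g)\le C_\cW\|g\|$, and $\phi(g)\ge\|g-\Pi_Wg\|+\phi(\Pi_Wg)$ for
$W\in\cW$. Put $\gamma=\min\{1/4,\delta/C_\cW\}$ and
\[
K=\{c:\ip cg\le\gamma\phi(g)\text{ for all }g\}.
\]
This set is closed and convex, contains $0$, and lies in the ball of radius
$\delta$. If $c\in K$, $y\perp W$ and $\|y\|\le\gamma$, then
\[
\ip{\Pi_Wc+y}g\le\gamma\phi(\Pi_Wg)+\gamma\|g-\Pi_Wg\|\le\gamma\phi(g),
\]
so $\Pi_Wc+y\in K$.

The function $\tilde h$ is convex, as a partial minimum of a jointly convex
function. At each point it is touched from above by a $2$-smooth function
$h(\cdot+c)$. It is therefore differentiable and $2$-smooth.

If $\nabla h(W)\subseteq W$, the gradient inequality at $\Pi_Wx$ gives
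$h(x)\ge h(\Pi_Wx)$ for all $x$. Let $z$ and $z'$ have the same projection onto
$W$, with $\|z-z'\|\le\gamma$ and one of them in $W$. For $c\in K$,
\[
h(z+c)\ge h(\Pi_Wz+\Pi_Wc)=h\bigl(z'+\Pi_Wc-(z'-\Pi_Wz')\bigr)\ge\tilde h(z').
\]
Thus $\tilde h(z)\ge\tilde h(z')$. Exchanging $z$ and $z'$ gives equality.
\end{proof}

\section{Algorithm~\ref{alg}: Convergence Analysis (Proof of
Theorem~\ref{thm:upper})}

Consider one stage, conditionally on everything before it. Suppose that each
$F_i$ is convex and $L$-smooth, that $F$ is $\mu$-strongly convex with minimizer
$x^\star$, and that $\sum_iw_i\|\nabla F_i(x^\star)\|^2\le\zeta^2$. Put
$h=F-F(x^\star)$ and $h_0=h(x_{\rm in})$. A subscript $k$ on a stored variable
denotes its value at the start of iteration $k$. The parameters satisfy
\begin{equation}\label{eq:params}
\pi_1\ge\dots\ge\pi_J,\qquad\Theta\ge1,\qquad1\le\kappa v_{J-1}<4,\qquad
N\pi_J\ge2^{11}\sqrt{\kappa v_{J-1}}\ge1.
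\end{equation}

We first analyze the stage without redrawing, so that the levels are i.i.d. Let
$\E_k$ denote expectation given the levels and cohorts used before iteration $k$.
The upcoming cohorts define all of $g_k^0,\dots,g_k^J$, whether or not they are
computed, and these vectors are independent of $\ell_k$. Define
\[
b_k^j=m_k^j-\nabla F(y_k^j)\quad(1\le j\le J),\qquad b_k^{J+1}=0,\qquad
\delta_k^j=b_k^j-b_k^{j+1},
\]
and define the fresh errors $\xi_k^j$ by
$g_k^j=\nabla F(x_k)+b_k^{j+1}+\xi_k^j$ for $0\le j\le J$. For $j\ge1$, $\xi_k^j$
is the error of one call to $\Agg_{v_j}$, while
$\xi_k^0=\nabla F(y_k^1)-\nabla F(x_k)$. By \eqref{eq:rule}, \eqref{eq:coco} and
\eqref{eq:second},
\begin{equation}\label{eq:fresh}
\E_k\|\xi_k^{j-1}\|^2\le2Lv_{j-1}\cB(y_k^j,x_k)\quad(1\le j\le J),\qquad
\E_k\|\xi_k^J\|^2\le v_J\bigl(2\zeta^2+4Lh(x_k)\bigr).
\end{equation}

\begin{lemma}[estimator error]\label{lem:var}
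We have $\E_k\hat g_k=\nabla F(x_k)+\E_k\xi_k^J$. For every $N'\le N$,
\[
\sum_{k<N'}\E\|\hat g_k-\nabla F(x_k)\|^2\le
\sum_{k<N'}\E\Bigl[\sum_{j=1}^J\frac{\alpha_j}{2\eta}\cB(y_k^j,x_k)
+7N\|\xi_k^J\|^2\Bigr]+3N^2v_J(2\zeta^2+4Lh_0).
\]
\end{lemma}
\begin{proof}
Averaged over $\ell_k$ alone, $\hat g_k$ has mean $g_k^J=\nabla F(x_k)+\xi_k^J$
and variance at most $\sum_j\|g_k^j-g_k^{j-1}\|^2/\pi_j$. This gives the first
claim. Since $g_k^j-g_k^{j-1}=\xi_k^j-\xi_k^{j-1}-\delta_k^j$, it also gives
\begin{equation}\label{eq:var}
\E\|\hat g_k-\nabla F(x_k)\|^2\le\E\|\xi_k^J\|^2+\sum_{j=1}^J\frac3{\pi_j}
\E\bigl[\|\xi_k^j\|^2+\|\xi_k^{j-1}\|^2+\|\delta_k^j\|^2\bigr].
\end{equation}

An update at level $\ell$ sets $b_{k+1}^j=b_k^{\ell+1}+\xi_k^\ell$ for all
$j\le\ell$. So $\delta_{k+1}^j$ equals $0$ if $\ell_k>j$, equals $\xi_k^j$ if
$\ell_k=j$, and equals $\delta_k^j$ if $\ell_k<j$. Therefore
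$\E\|\delta_{k+1}^j\|^2\le(1-\pi_j)\E\|\delta_k^j\|^2+\pi_j\E\|\xi_k^j\|^2$, and
summing yields
\[
\sum_{k<N'}\E\|\delta_k^j\|^2\le\frac{\E\|\delta_0^j\|^2}{\pi_j}
+\sum_{k<N'}\E\|\xi_k^j\|^2.
\]
Initially $\delta_0^j=0$ for $j<J$, and
$\E\|\delta_0^J\|^2\le v_J(2\zeta^2+4Lh_0)$.

Insert these bounds into the sum of \eqref{eq:var}. Because $\pi_j$ is
non-increasing, $\E\|\xi_k^{j-1}\|^2$ has total coefficient at most $9/\pi_j$ for
$1\le j\le J$. The coefficient of $\E\|\xi_k^J\|^2$ is at most $7/\pi_J\le7N$,
and that of $\E\|\delta_0^J\|^2$ is $3/\pi_J^2\le3N^2$. Finally apply
\eqref{eq:fresh} and $18Lv_{j-1}/\pi_j=\alpha_j/(2\eta)$.
\end{proof}

\begin{lemma}[one stage progress]\label{lem:stage}
Algorithm~\ref{alg} satisfies $\E h(x_{\rm out})\le(h_0+\Delta)/8$ and always uses
$O(\cC(\kappa)+t(v_J))$ rounds.
\end{lemma}
\begin{proof}
We start with i.i.d.\ levels. Put $\Gamma=N\eta=128/\mu$ and
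$r_k=\E\|z_k-x^\star\|^2$. Convexity and the identity
$x_k-z_k=\sum_{j=0}^J\alpha_j(y_k^j-x_k)$ give
\begin{equation}\label{eq:a}
h(x_k)\le\ip{\nabla F(x_k)}{z_k-x^\star}
+\sum_{j=0}^J\alpha_j\bigl[h(y_k^j)-h(x_k)-\cB(y_k^j,x_k)\bigr].
\end{equation}
The update of $z$, the first claim of Lemma~\ref{lem:var} and Young's inequality
give
\begin{equation}\label{eq:b}
\E\ip{\nabla F(x_k)}{z_k-x^\star}\le\frac{r_k-r_{k+1}}{2\eta}
+\frac\eta2\E\|\hat g_k\|^2+\Gamma\,\E\|\xi_k^J\|^2+\frac{r_k}{4\Gamma}.
\end{equation}
By smoothness,
$2L(h(x_k)-h(y_{k+1}^0))\ge\|\nabla F(x_k)\|^2-\|\hat g_k-\nabla F(x_k)\|^2$.
Hence
\begin{equation}\label{eq:c}
\frac\eta2\|\hat g_k\|^2\le\alpha_0\bigl(h(x_k)-h(y_{k+1}^0)\bigr)
+2\eta\|\hat g_k-\nabla F(x_k)\|^2.
\end{equation}
For $j\ge1$, the snapshot $y^j$ moves to $x_k$ with probability
$q_j=\sum_{l\ge j}\pi_l\ge\pi_j$, so
\begin{equation}\label{eq:d}
\E[h(y_k^j)-h(x_k)]=\E[h(y_k^j)-h(y_{k+1}^j)]/q_j.
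\end{equation}

Combine \eqref{eq:a}--\eqref{eq:d} and sum over $k<N'$. The snapshot values
telescope to at most
$(\alpha_0+\sum_{j\ge1}\alpha_j/\pi_j)h_0\le38\eta L\Theta h_0$. The terms
$\cB(y_k^j,x_k)$ from Lemma~\ref{lem:var} cancel against those in \eqref{eq:a}.
The term $\E\|\xi_k^J\|^2$ has total coefficient $\Gamma+14\eta N=15\Gamma$. We
bound it by \eqref{eq:fresh} and use $60\Gamma Lv_J\le1/2$. With
$r_{\max}=\max_{k\le N}r_k$, we obtain, for all $0\le N'\le N$,
\[
\frac12\sum_{k<N'}\E h(x_k)+\frac{r_{N'}}{2\eta}\le\frac{r_{\max}}{4\eta}+\Xi,
\qquad
\Xi=\frac{r_0}{2\eta}+38\eta L\Theta h_0+N\Gamma v_J(42\zeta^2+24Lh_0).
\]
Choosing $N'$ with $r_{N'}=r_{\max}$ gives $r_{\max}/(4\eta)\le\Xi$. Now take
$N'=N$, and use Jensen's inequality and $r_0\le2h_0/\mu$:
\[
\E h(x_{\rm out})\le\frac{4\Xi}N\le
\Bigl(\frac4{\mu\Gamma}+\frac{152\,\Gamma L\Theta}{N^2}+96\,\Gamma Lv_J\Bigr)h_0
+168\,\Gamma v_J\zeta^2
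\le\Bigl(\frac1{32}+\frac1{64}+\frac1{64}\Bigr)h_0+\frac\Delta{16}.
\]

By Markov's inequality, redrawing conditions the levels on an event of probability
at least $1/2$. As $h\ge0$, this at most doubles the expectation, which proves the
first claim.

For the cost, let $Z=\sum_j(v_{j-1}/t_j)^{1/3}$ and
$Q=\sum_j(v_{j-1}t_j^2)^{1/3}$. Then $\Theta=Z^2Q$ and $\sum_j\pi_jt_j=Q/Z$. By
\eqref{eq:params}, $t_J\le N\pi_Jt_J$. So the stage uses at most
$4NQ/Z=O(\sqrt\kappa\,Q^{3/2})$ rounds. Finally,
$\kappa^{1/3}Q\le(2\cC(\kappa))^{2/3}+(2t_J)^{2/3}$, because $v_{j-1}=4v_j$ for
$j<J$ and $\kappa v_{J-1}<4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Initially $f(x^0)-f^\star\le LD/2\le\Delta_0$. In the strongly convex case,
Lemma~\ref{lem:stage} gives $\E f(x^s)-f^\star\le\Delta_s$ by induction. Adding
the costs of the stages gives the first bound.

In the general convex case, let $F^s=f+\frac{\mu_s}2\|\cdot\|^2$. Its components
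are $2L$-smooth, and $f^\star\le\min F^s\le f^\star+\Delta_s/4$. At the minimizer
$\bar x$ of $F^s$, the component gradients are
$\nabla f_i(\bar x)-\nabla f(\bar x)$. By \eqref{eq:second} applied to $f$, their
second moment is at most $2G^2+4L(f(\bar x)-f^\star)\le2G^2+L\Delta_s$. So
Lemma~\ref{lem:stage} applies.

We claim that $\E F^s(x^s)\le f^\star+\Delta_s$. This holds for $s=0$. If it holds
for $s$, then
\[
\E F^{s+1}(x^{s+1})\le\E F^s(x^{s+1})\le\min F^s+\Delta_s/4
\le f^\star+\Delta_{s+1}.
\]
Since $f\le F^s$ for every $s$, the final error is at most $\eps$. Stage $s$ has
$\kappa=4LD/\Delta_s$ and
$v_J\ge2^{-23}\min\{\Delta_s/(LD),\Delta_s^2/(DG^2)\}$, which gives the second
bound.
\end{proof}

\section{Optimality (Proof of Theorem~\ref{thm:opt})}

In all instances below, $f_{ij}=f_i$. We fix a method with $R\ge1$ rounds and
local budget $H$.

\subsection{The Statistical Term}

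\begin{lemma}\label{lem:stat}
Let $0<\lambda\le L$, $G>0$, $0<v<1$ and $R\le\tau(v)/4$. There is an instance
with $\lambda$-strongly convex, $L$-smooth $f_i$, satisfying \eqref{eq:GB} with
$B=1$ and $\|x^\star\|^2=G^2v/\lambda^2$, on which the method has expected error
at least $G^2v/(32\lambda)$.
\end{lemma}
\begin{proof}
Choose $\theta$ with $\|\theta\|_w\le1$ and $\E\,T_\theta(v)\ge\tau(v)/2$. Apply
Lemma~\ref{lem:center} with $A=[n]$ and $u=v$. For a uniformly random orthogonal
map $V$, let
\[
f_i(x)=\tfrac\lambda2\|x\|^2-G\ip{V\vartheta_i}x.
\]
Then $x^\star=G\sqrt v\,Ve/\lambda$ and
$f(x)-f^\star=\frac\lambda2\|x-x^\star\|^2$. Also
$\sum_iw_i\|\nabla f_i\|^2\le G^2+\|\nabla f\|^2$, which implies \eqref{eq:GB}.

By Lemma~\ref{lem:tail}, $T_\theta(v)>R$ with probability at least $1/8$.
Condition on cohorts with this property and on the randomness of the method. Let
$W=\spn\{\vartheta_i:i\in U_R\}$. The output depends on $V$ only through
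$V\Pi_W$. Replacing $V$ by $V(2\Pi_W-I)$ preserves its law and $V\Pi_W$, and
changes the sign of $V(I-\Pi_W)e$. Averaging over the two choices gives
\[
\E\|\hat x-x^\star\|^2\ge\frac{G^2v}{\lambda^2}\|(I-\Pi_W)e\|^2
\ge\frac{G^2v}{2\lambda^2}.
\]
So the claimed bound holds on average over $V$, and hence for some fixed $V$.
\end{proof}

\subsection{The Sequential Term}

\begin{lemma}[tensor chain]\label{lem:chain}
There is an absolute constant $L_0$ with the following property. Let
$\max_iw_i\le2/3$, let $0<v\le1$, and let $m\ge1$ be an integer with
$R\le m\tau(v)/8$. Put $q=12+\lceil3\log_2m\rceil$ and $N=mq$. Then there are
convex, $L_0$-smooth, nonnegative losses $\Phi_i$, with a common zero of squared
norm $2N$, on which the method has
$\E\sum_iw_i\Phi_i(\hat x)\ge2^{-13}v/N$.
\end{lemma}
\begin{proof}
\emph{Step 1: a family that is slow to span.}
There is a set $A$ with $1/3\le w(A)\le2/3$: take one client of weight at least
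$1/3$ if there is one, and otherwise add clients until the weight reaches $1/3$.
Choose $\theta$ with $\|\theta\|_w\le1$ and $\E\,T_\theta(v)\ge\tau(v)/2$. Let
$\theta'$ and $\theta''$ be its restrictions to $A$ and to the complement,
extended by zero. Since $d_\theta\le d_{\theta'}+d_{\theta''}$, we have
$T_\theta(v)\le T_{\theta'}(v/4)+T_{\theta''}(v/4)$. After exchanging the two
sets if necessary, $\E\,T_{\theta'}(v/4)\ge\tau(v)/4$.

Apply Lemma~\ref{lem:center} to $\theta'$ with $u=v/4$. This gives $e$ and nonzero
vectors $\vartheta_i$, $i\in A$, in a Euclidean space $\cH$, with
$\sum_{i\in A}w_i\|\vartheta_i\|^2\le2$. Put $a_i=\vartheta_i/\|\vartheta_i\|$.

For $Z\in\cH^{\otimes k}$ and $a\in\cH$, let $Za\in\cH^{\otimes(k-1)}$ be the
contraction of the last factor of $Z$ with $a$, where $\cH^{\otimes0}=\R$. Since
$\sqrt u\,Ze=\sum_{i\in A}w_i\|\vartheta_i\|Za_i$, Cauchy--Schwarz gives
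\begin{equation}\label{eq:link}
\sum_{i\in A}w_i\|Za_i\|^2\ge\frac v8\|Ze\|^2\ge\frac v8\ip Z{e^{\otimes k}}^2.
\end{equation}

\emph{Step 2: the chain.}
Let $\cX$ be the space of tuples $z=(X_k,Y_k)_{k=1}^N$ with
$X_k,Y_k\in\cH^{\otimes k}$, and let $Y_0=1$. Define
\[
h_i(z)=\frac12\sum_{k=1}^N\bigl\|X_ka_i-\ip e{a_i}Y_{k-1}\bigr\|^2\quad(i\in A),
\qquad
h_i(z)=\frac12\sum_{k=1}^N\|Y_k-X_k\|^2\quad(i\notin A).
\]
Each $h_i$ is half the squared norm of an affine map whose linear part has norm at
most $\sqrt2$. So $h_i$ is convex and $2$-smooth, and $\sqrt{h_i}$ is
$1$-Lipschitz. All $h_i$ vanish at the point $z^\circ$ with
$X_k=Y_k=e^{\otimes k}$, whose norm is $\rho=\sqrt{2N}$.

Write $x_k=\ip{X_k}{e^{\otimes k}}$ and $y_k=\ip{Y_k}{e^{\otimes k}}$, so that
$y_0=1$. Apply \eqref{eq:link} to $Z=X_k-Y_{k-1}\otimes e$, and use
$1-w(A)\ge1/3$:
\begin{equation}\label{eq:chain}
\sum_iw_ih_i(z)\ge\frac v{16}\sum_{k=1}^N
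\bigl[(x_k-y_{k-1})^2+(y_k-x_k)^2\bigr]\ge\frac{v(1-y_N)^2}{32N}.
\end{equation}

\emph{Step 3: reachable subspaces.}
Given the cohorts, let $\cK_0^r=\R$, and for $k\ge1$ let
\[
\cK_k^r=\spn\{a_{i_1}\otimes\dots\otimes a_{i_k}:\
1\le r_1<\dots<r_k\le r,\ \ i_l\in A\cap S^{r_l}\}.
\]
Let $W^r=\{z:X_k,Y_k\in\cK_k^r\text{ for all }k\}$. For $i\in S^r$, put
\[
W^{r,i}=\{z:X_k\in\cK_k^r,\ Y_k\in\cK_k^{r-1}\text{ for all }k\}\quad(i\in A),
\qquad W^{r,i}=W^{r-1}\quad(i\notin A).
\]
Then $W^{r-1}\subseteq W^{r,i}\subseteq W^r$. We claim that
$\nabla h_i(W^{r,i})\subseteq W^{r,i}$. For $i\notin A$ this is clear. For
$i\in A$ and $z\in W^{r,i}$, the residual $Z_k=X_ka_i-\ip e{a_i}Y_{k-1}$ lies in
$\cK_{k-1}^{r-1}$, because the times $r_l$ increase strictly. The gradient in
$X_k$ is $Z_k\otimes a_i\in\cK_k^r$. The gradient in $Y_{k-1}$ is a multiple of
$Z_k$, and the gradient in $Y_N$ is zero. This proves the claim.

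\emph{Step 4: the end of the chain is out of reach.}
Let $s_0=0$, and let $s_l$ be the first $t>s_{l-1}$ with
$d_{\theta'}(S^{s_{l-1}+1}\cup\dots\cup S^t)^2\le u$. The increments are
independent copies of $T_{\theta'}(u)$. By Lemma~\ref{lem:tail}, the event
$\mathcal E=\{s_m>R\}$ has probability at least $1/8$. Let
\[
\cH_l=\spn\{a_i:\ i\in A\cap S^r,\ s_{l-1}<r<s_l\}.
\]
Then $\|\Pi_{\cH_l}e\|^2\le1/2$. This follows from Lemma~\ref{lem:center}, or is
trivial if the range of $r$ is empty.

On $\mathcal E$, consider a generator of $\cK_N^R$ with times $r_1<\dots<r_N$, and
put $r_0=0$. Since $r_{mq}<s_m$, there is a least $l\ge1$ with $r_{lq}<s_l$. Then
$r_{(l-1)q}\ge s_{l-1}$, so the $l$-th group of $q$ factors lies in
$\cH_l^{\otimes q}$. The orthogonal projection
$\Pi=\bigotimes_{l=1}^m(I-\Pi_{\cH_l}^{\otimes q})$ therefore annihilates
$\cK_N^R$. It follows that, on $\mathcal E$,
\begin{equation}\label{eq:far}
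\|\Pi_{\cK_N^R}e^{\otimes N}\|^2\le1-\|\Pi e^{\otimes N}\|^2
\le1-(1-2^{-q})^m\le m2^{-q}\le\frac1{64\rho^2}.
\end{equation}
The last step uses $2^q\ge2^{12}m^3$ and $q\le16m$.

\emph{Step 5: flattening and embedding.}
Let $\cW$ consist of the spaces $W^{r,i}$, $r\le R$, for \emph{all} possible
cohort sequences. This family is finite and not random. Apply
Lemma~\ref{lem:flat} with $\delta^2=v/(512N)$. The resulting functions satisfy
$0\le\tilde h_i\le h_i$. Since $\sqrt{h_i}$ is $1$-Lipschitz, they also satisfy
\begin{equation}\label{eq:close}
\tilde h_i\ge h_i/2-\delta^2.
\end{equation}

Let $V:\cX\to\R^d$ be a uniformly random linear isometry. Fix a smooth function
$\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Define
\[
\Phi_i(x)=\psi(\|x\|/\rho)\,\tilde h_i(V^\top x)+2C_0(\|x\|-\rho)_+^2.
\]
The function $\tilde h_i(V^\top\cdot)$ is $2$-smooth and nonnegative, and vanishes
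at $Vz^\circ$. On the ball of radius $3\rho$ it is therefore at most $16\rho^2$,
with gradient norm at most $8\rho$. The cutoff has gradient $O(1/\rho)$ and
Hessian $O(1/\rho^2)$. So the first summand has a $C_0$-Lipschitz gradient for an
absolute constant $C_0\ge1$, which we now fix.

The first summand is convex on $\{\|x\|<2\rho\}$. The second is convex and
$4C_0$-smooth, and its Hessian is at least $\frac43C_0I$ on
$\{\|x\|>3\rho/2\}$. Hence $\Phi_i$ is convex near every point, and so it is
convex. It is $L_0$-smooth with $L_0=5C_0$, nonnegative, and zero at $Vz^\circ$.

\emph{Step 6: the method stays near the reachable subspaces.}
Condition on the cohorts and on the randomness of the method. Consider an
auxiliary run in which client $i$ in round $r$ is answered from $\Phi_i$ with
$V^\top x$ replaced by $\Pi_{W^{r,i}}V^\top x$. By induction and the inclusions in
Step~3, each query of this client depends on $V$ only through $V\Pi_{W^{r,i}}$.
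The output depends on $V$ only through $V\Pi_{W^R}$.

Let $x$ be one of these at most $nRH+1$ points, and let $W$ be its subspace. Given
$V\Pi_W$, the image under $V$ of a unit vector in $W^\perp$ is uniform on the unit
sphere of $(VW)^\perp$. Hence
\[
\E\bigl[\dist(V^\top x,W)^2\mid V\Pi_W\bigr]\le\frac{\dim\cX}{d-\dim\cX}\|x\|^2.
\]
Call $x$ \emph{good} if $\|x\|>3\rho$ or $\dist(V^\top x,W)<\gamma$. Take
$d\ge(1+18(nRH+1)\rho^2/\gamma^2)\dim\cX$. By Markov's inequality and a union
bound, all the points are good with probability at least $1/2$. By
Lemma~\ref{lem:flat} and Step~3, the true and auxiliary functions agree in a
neighborhood of each good query. So when all points are good, the true run
coincides with the auxiliary run.

\emph{Step 7: the error.}
With probability at least $1/16$, the event $\mathcal E$ holds and all points are
good. Assume this. If $\|\hat x\|>2\rho$, then every
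$\Phi_i(\hat x)\ge2C_0\rho^2\ge1$. Otherwise \eqref{eq:far} shows that
$z=V^\top\hat x$ has $y_N\le2\rho/(8\rho)+\gamma\le1/2$. Then \eqref{eq:chain} and
\eqref{eq:close} give
\[
\sum_iw_i\Phi_i(\hat x)\ge\frac v{256N}-\delta^2=\frac v{512N}.
\]
The claimed bound thus holds on average over $V$, and hence for some fixed $V$.
\end{proof}

\begin{lemma}\label{lem:seq}
There is an absolute constant $a\ge1$ with the following property. Let
$\max_iw_i\le2/3$ and $\kappa'=LD/(a\eps)\ge1$. Suppose the method has expected
error at most $\eps$ whenever the $f_i$ are convex, $L$-smooth and nonnegative,
with a common zero of squared norm at most $D$. Then
$R=\Omega(\Lambda(\kappa')/\log(2\kappa'))$.
\end{lemma}
\begin{proof}
Rescale Lemma~\ref{lem:chain} by $f_i(x)=(L/L_0)\,b^2\Phi_i(x/b)$ with
$b^2=D/(2N)$. If $R\le m\tau(v)/8$, the worst-case error is then at least
$2^{-14}LDv/(L_0N^2)$. With $a=169\cdot2^{14}L_0$, this equals
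$169\,\kappa'v\,\eps/N^2$.

Given $v\in[1/\kappa',1]$, take the largest $m$ with
$N=m(12+\lceil3\log_2m\rceil)\le12\sqrt{\kappa'v}$. The value $m=1$ qualifies, and
maximality gives $m=\Omega(\sqrt{\kappa'v}/\log(2\kappa'))$. For this $m$ the
error bound exceeds $\eps$, so $R>m\tau(v)/8$. Take the supremum over $v$.
\end{proof}

\subsection{Combining the Bounds}

Take $C=\max\{a,2^{24}\}$. For the lower bounds, suppose that the method has error
at most $\eps$ on the instances described in Theorem~\ref{thm:opt}.

\emph{Lower bound, statistical term.}
Use Lemma~\ref{lem:stat} with $v=64\lambda\eps/G^2$, where $\lambda=\mu$ if
$\mu>0$ and $\lambda=64\eps/D$ if $\mu=0$. Then $\lambda\le L$ and
$\|x^\star\|^2=64\eps/\lambda\le D$, and the error in the lemma is $2\eps$. Hence
\begin{equation}\label{eq:stat}
R>\tfrac14\,\tau(64\lambda\eps/G^2).
\end{equation}
If $v\ge1$, this holds trivially because $\tau(v)=1$.

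\emph{Lower bound, general convex case.}
A nonnegative $L$-smooth function satisfies $\|\nabla f_i\|^2\le2Lf_i$. So the
instances of Lemma~\ref{lem:seq} satisfy \eqref{eq:GB} with $G=0$ and $B=1$. That
lemma and \eqref{eq:stat} give $R=\tilde\Omega(\Psi(C\eps))$.

\emph{Lower bound, strongly convex case.}
Let $\kappa=L/\mu$, and suppose first that $\kappa\ge2a$. Let the $f_i$ be convex,
$(L/2)$-smooth and nonnegative, with a common zero of squared norm at most
$2\eps/\mu$. Run the method on $F_i=f_i+\frac\mu2\|\cdot\|^2$. These losses are
$\mu$-strongly convex and $L$-smooth, and $\min F\le\eps$. So the minimizer of $F$
has squared norm at most $2\eps/\mu\le D$, and
\[
\sum_iw_i\|\nabla F_i\|^2\le2LF\le G^2+2L(F-\min F).
\]
The guarantee of the method applies and gives
$\E f(\hat x)\le\E F(\hat x)\le2\eps$. Lemma~\ref{lem:seq}, with parameters
$(L/2,\,2\eps/\mu,\,2\eps)$, yields
$R=\Omega(\Lambda(\kappa/(2a))/\log(2\kappa))$. If $\kappa<2a$, this bound is
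trivial.

Since $64\mu\eps/G^2\le1/\kappa$, \eqref{eq:stat} also gives $R>\tau(1/\kappa)/4$.
By \eqref{eq:Lambda}, $R=\Omega(\Lambda(\kappa)/\log(2\kappa))$. Together with
\eqref{eq:stat}, this gives $R=\tilde\Omega(\Psi(C\eps))$.

\emph{Upper bound.}
Lemma~\ref{lem:rules} gives $t(v)=O(\tau(v/2)\log(2/v))$, and hence
$\cC(\kappa)=O(\Lambda(2\kappa)\log^{5/2}(2\kappa))$. There are
$O(\log(LD/\eps))$ stages. In the general convex case, Theorem~\ref{thm:upper}
gives
\[
R=\tilde O\Bigl(\Lambda\Bigl(\frac{8LD}\eps\Bigr)
+\tau\Bigl(\frac{2^{-24}\eps}{LD}\Bigr)
+\tau\Bigl(\frac{2^{-24}\eps^2}{DG^2}\Bigr)\Bigr).
\]
By \eqref{eq:Lambda}, the middle term is at most $\Lambda(2^{24}LD/\eps)$. In the
strongly convex case $\mu\eps/G^2\le1/\kappa$, so
$R=\tilde O(\Lambda(2\kappa)+\tau(2^{-24}\mu\eps/G^2))$. By \eqref{eq:Lambda},
$\Lambda(2\kappa)\le\sqrt2(\Lambda(\kappa)+\tau(2^{-24}\mu\eps/G^2))$. In both
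cases $R=\tilde O(\Psi(\eps/C))$. \qed

\section{Proofs for the Examples}

\begin{proof}[Proof of Proposition~\ref{prop:hit}]
(a) Let $w(A)>v$. Take scalars $\theta_i=w(A)^{-1/2}$ on $A$ and $\theta_i=0$
elsewhere. Then $\|\theta\|_w=1$, and $d_\theta(U_t)^2=w(A)>v$ until a cohort
meets $A$.

(b) Write $\varrho=\varrho(v)$ and $I=\{i:p_i<\min\{1,w_i/v\}/(2\varrho)\}$. By the
definition of $\varrho$, no $i\in I$ has $w_i>v$. If $w(I)>v$, some
$A\subseteq I$ would have $v<w(A)\le2v$, and hence $\sum_{i\in A}p_i<1/\varrho$.
This is impossible, so $w(I)\le v$.

Let $t=\lceil2\varrho\ln(3+1/v)\rceil$ and $q_i=\Pr(i\in U_t)$. For $i\notin I$ we
have $q_i/(1-q_i)\ge\exp(p_it)-1\ge w_i/v$. Use $\omega_i=w_i/q_i$ on
$U_t\setminus I$, and zero elsewhere. By independence, the mean squared error is
\[
\Bigl\|\sum_{i\in I}w_i\theta_i\Bigr\|^2
+\sum_{i\notin I}w_i^2\frac{1-q_i}{q_i}\|\theta_i\|^2\le v\|\theta\|_w^2.
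\]
Now apply the converse in Lemma~\ref{lem:rules}.

(c) For arbitrarily large $k$ there are arbitrarily large $k$-regular graphs whose
second largest adjacency eigenvalue is at most $2\sqrt k$ \citep{lps1988}. Fix such
a $k\ge2/v$ and a graph with $K$ vertices. The clients are the edges. A cohort
consists of the edges at a uniformly random vertex.

Suppose the endpoints of an edge set $A$ form a fraction $\alpha$ of the vertices.
Then a cohort meets $A$ with probability $\alpha$, and the eigenvalue bound gives
$w(A)\le\alpha^2+2\alpha/\sqrt k\le2\alpha^2+v/2$. So $w(A)>v$ implies
$\alpha>\sqrt v/2$, and $\varrho(v)\le2/\sqrt v$.

Take orthonormal vectors $e_0$ and $e_a$, one for each vertex $a$. With
$\lambda=8\sqrt v\le1$, let $\theta_{ab}=\frac12(\lambda e_0+e_a+e_b)$, so that
$\|\theta\|_w\le1$. Let $t=\lfloor\lambda^{-2}\rfloor$. For large $K$, the first
$t$ sampled vertices are pairwise non-adjacent with probability at least $1/2$. In
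that case $y=e_0-\lambda\sum_{a\text{ sampled}}e_a$, summed over distinct
vertices, is orthogonal to all observed $\theta_{ab}$. Moreover $\|y\|^2\le2$ and
$\ip y{\bar\theta}\ge\frac\lambda2(1-2t/K)\ge\lambda/4$. Thus
$d_\theta(U_t)^2\ge\lambda^2/32>v$, and $\tau(v)\ge(t+1)/2\ge1/(128v)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Both samplings have $p_i=1-(1-1/K)^2$. Cohorts have size at most $2K$, so the row
sums of $\mathbf P$ are at most $2Kp_i$. Hence $s_i=2K$ is admissible and gives
$M=2K/(2K-1)\le2$.

Under $\cS_+$, take scalars $\theta_{ab}=\phi(a)$ with $\sum_a\phi(a)=0$ and
$\phi\ne0$. If row $a$ is selected, the inverse-probability aggregate equals
$\frac{K-1}{2K-1}\phi(a)$. So $M\ge(\frac{K-1}{2K-1})^2\ge1/9$.

For the better rule, let $\hat r,\hat c\in\R^K$ be the empirical distributions of
the $t$ sampled rows and columns, and let $u$ be the uniform distribution. Put
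\[
\omega=\hat r\otimes u+u\otimes\hat c-\hat r\otimes\hat c.
\]
These weights vanish outside $U_t$, and $w-\omega=(\hat r-u)\otimes(\hat c-u)$.
The two factors are independent, and each has second moment matrix at most
$I/(tK)$. Therefore
$\E(w-\omega)(w-\omega)^\top\preceq I/(t^2K^2)=\mathrm{Diag}(w)/t^2$. This is
\eqref{eq:rule} with $v=t^{-2}$.

Under $\cS_=$ and for $v<1$, a union of $\lfloor vK\rfloor+1$ rows has weight above
$v$. A cohort meets it with probability at most $2(v+1/K)$.
Proposition~\ref{prop:hit}(a) gives $\tau(v)\ge\frac14\min\{K,1/v\}$. For $v\ge1$
the bound is trivial.
\end{proof}

\end{document}
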